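# A SHORT CONSISTENCY PROOF FOR POISSON REGRESSION WITH NOISY HIGH DIMENSIONAL FEATURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang and Ma (2022) bounded the error of a penalized corrected-likelihood estimator for sparse Poisson regression with Gaussian measurement errors. Their proof develops conditional tail inequalities, bounds the score, and verifies a restricted eigenvalue condition for the sample Hessian by a covering argument. We give a short proof that needs none of these steps. We bound the loss from below by a truncated Lipschitz loss and apply the contraction inequality once. The proof requires only eigenvalue bounds on the population Hessian and second moment bounds on the response and the noise. It also gives smaller constants, permits a smaller penalty, and places no restriction on the sparsity.

*Key words and phrases:* Contraction inequality, corrected likelihood, Lasso, measurement error, Poisson regression, truncation.

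## 1. Introduction

Counts are often regressed on many features that can only be observed with noise. For Gaussian noise, the bias of the Poisson log likelihood can be removed exactly, but the corrected loss is no longer convex. The main result of Jiang and Ma (2022), their Theorem 1, shows that the $l_1$ penalized minimizer of this loss is nevertheless accurate in high dimensions. Any proof must deal with three difficulties. (I) The sample Hessian is indefinite, and it varies with the parameter. (II) The exponential link is not Lipschitz. (III) The response and the fitted means may have heavy tails.

All three become easy once we notice that a global minimizer is controlled by a *lower* bound on the *values* of the loss. For (I), we take the curvature from the expected loss, and never differentiate the sample loss in the parameter. For (II), we cap the exponential. This can only lower the loss, and in expectation it costs a fixed fraction of the curvature. For (III), we use the fact that each observation can lower the loss by only a limited amount, whatever the parameter. Extreme observations can therefore be discarded in the analysis. What remains is a Lipschitz function of a linear form.

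Section 2 reviews earlier work, and Section 3 recalls the estimator and the result to be proved. Section 4 states three lemmas and the theorem, and Section 5 concludes. The Appendix contains complete proofs, which use no result of Jiang and Ma (2022).

## 2. Related Works

Corrected scores and likelihoods go back to Stefanski (1989) and Nakamura (1990). Loh and Wainwright (2012) analyzed the high-dimensional linear case through a score bound and a restricted eigenvalue condition. Jiang and Ma (2022) carried this scheme over to the Poisson model, using conditional sub-Gaussian and sub-exponential norms. Jiang et al. (2023) extended their analysis to nonconvex penalties and testing, under conditions of the same type. We know of no other proof for this model.

Our outline comes from a different line of work. Van de Geer (2008) combined population curvature with symmetrization and contraction for Lipschitz losses. Städler, Bühlmann and van de Geer (2010) and Beyhum and Portier (2022) used population curvature for nonconvex losses. The last paper is the closest to ours in method. Its general sufficient conditions require bounded features and a bounded Lipschitz loss, so they do not apply here.

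The individual tools are also known. Truncation followed by contraction is used to prove restricted strong convexity for generalized linear models (Negahban et al. (2012); Loh and Wainwright (2015)). That lower bounds need far weaker tail assumptions than two-sided bounds is the theme of Mendelson (2015). Lemma 2 and its proof are the version, due to Meir and Zhang (2003), of the contraction inequality of Ledoux and Talagrand (1991). Keeping a negative term inside the supremum, in place of a localization argument, is the idea behind offset complexities (Liang, Rakhlin and Sridharan (2015)). Our contribution is a minorant of the corrected Poisson loss that lets these tools handle the whole loss in one step.

## 3. Model and Estimator

Let $(X_i,U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,U,Y)$, where $X\in\mathbb R^p$ and $n,p\ge2$. Given $X$, the response $Y$ is Poisson with mean $\mu=\exp(\beta_0^{\rm T}X)$. The error $U\sim N(0,\Omega)$ is independent of $(X,Y)$, and $\Omega$ is known. We observe $Y_i$ and $W_i=X_i+U_i$. The vector $\beta_0$ has at most $k$ nonzero entries, where $k\ge1$, and $\|\beta_0\|_2\le b_0$ for a constant $b_0$.

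Write $q(\beta)=\beta^{\rm T}\Omega\beta/2$, and define
$$
\mathcal L(\beta)=n^{-1}\sum_{i=1}^n\left[\exp\{\beta^{\rm T}W_i-q(\beta)\}-Y_i\beta^{\rm T}W_i\right].
$$
The estimator is any global minimizer
$$
\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathcal B}\{\mathcal L(\beta)+\lambda\|\beta\|_1\},\qquad
\mathcal B=\{\beta:\|\beta\|_1\le b_0\sqrt K,\ \|\beta\|_2\le b_0\}. \tag{3.1}
$$
We allow any $K\in[k,\infty]$. The feasible set in the analysis of Jiang and Ma (2022) has $K=k$. The set $\mathcal B$ is compact and convex. It contains $\pm\beta_0$ and $\pm b_0e_j$, where $e_j$ is the $j$th coordinate vector.

Let $\alpha_{\min}(\beta)$ and $\alpha_{\max}(\beta)$ be the extreme eigenvalues of $Q(\beta)=E\{\exp(\beta^{\rm T}X)XX^{\rm T}\}$. Theorem 1 of Jiang and Ma (2022) asserts that
$$
\|\widehat\beta-\beta_0\|_2\le\frac{2^{13}\sqrt k\lambda}{191\,\alpha_{\min}(\beta^*)},\qquad
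\|\widehat\beta-\beta_0\|_1\le\frac{2^{16}k\lambda}{191\,\alpha_{\min}(\beta^*)} \tag{3.2}
$$
for a point $\beta^*$ between $\beta_0$ and $\widehat\beta$. Its hypotheses include their Conditions (C1)–(C6), a sparsity bound $k\le c_1\{n/\log(p)\}^{1/2}$, and $\lambda\ge(8/3)\phi\{\log(p)/n\}^{1/4}$, where $\phi\ge3$. Like their Lemma 4, on which it rests, the assertion holds with probability tending to one.

## 4. Statistical Properties

### 4.1. Notation and regularity conditions

The distribution of $(X,U,Y)$ and the quantities $p,k,K,\lambda$ may vary with $n$. We use the following conditions, where $D_1,D_2,D_3$ are positive constants.

- **(H1)** $D_1\le\alpha_{\min}(\beta)\le\alpha_{\max}(\beta)\le D_2$ for all $\beta\in\mathcal B$.
- **(H2)** $E(Y^2)\le D_3$ and $\|\Omega\|_2\le D_3$.
- **(H3)** $\log(p)/n\to0$.

The letter $C$ denotes a constant that depends only on $b_0,D_1,D_2,D_3$ and may change from line to line. We write $P_n$ for the sample average and $I(\cdot)$ for an indicator, and we set
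$$
\varepsilon=\{\log(np)/n\}^{1/3}\ge n^{-1/3}.
$$
Because $e^x\le e+x^2e^x$, Condition (H1) gives
$$
E\exp(\beta^{\rm T}X)\le e+b_0^2D_2,\qquad\beta\in\mathcal B. \tag{4.1}
$$

Conditions (H1)–(H3) retain only a small part of (C1)–(C6). Condition (H1) is (C1) on the feasible set, and (H3) follows from (C4), under which $\log(p)/n=O\{\log^{-2}(n)\}$. The bound on $E(Y^2)$ corresponds to the marginal bound on the response in (C2). It also follows from (C1) on the ball $\|\beta\|_2\le2b_0$ used in their Lemma 4 and Theorem 1, by the argument for (4.1) at $2\beta_0$.

The bound on $\Omega$ follows from (C6) at $\beta=0$. For a unit vector $u$, let $K_i$ be the conditional sub-exponential norm, given $X_i$, of the conditionally centered variable $(u^{\rm T}W_i)^2$. At $\beta=0$, inequality (S.1) of (C6) requires $n^{-1}\sum_iK_i^2<M_4$. This norm is at least half the conditional standard deviation, so
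$$
4K_i^2\ge{\rm var}\{(u^{\rm T}W_i)^2\mid X_i\}\ge2(u^{\rm T}\Omega u)^2.
$$
Hence $\|\Omega\|_2\le(2M_4)^{1/2}$.

The formal statements of (C1)–(C6) are in an online supplement that we were unable to consult. The comparison above relies on the descriptions in Section 4.1 of both Jiang and Ma (2022) and Jiang et al. (2023), and on our recollection of (S.1). The proofs below use only (H1)–(H3) as displayed.

### 4.2. Statistical consistency

For $\beta\in\mathcal B$, put $v=\beta-\beta_0$ and $d=q(\beta)-q(\beta_0)=v^{\rm T}\Omega(\beta+\beta_0)/2$. We treat the correction $d$ as an intercept, by setting
$$
Z=(W^{\rm T},1)^{\rm T},\qquad\theta=(v^{\rm T},-d)^{\rm T},\qquad t=\theta^{\rm T}Z.
$$
The dependence of $v,d,\theta,t$ on $\beta$ is suppressed. Since $|d|\le b_0D_3\|v\|_2$, we have
$$
|d|\le\|\theta\|_1\le C\|v\|_1\le C\sqrt p. \tag{4.2}
$$
With $A=\exp\{\beta_0^{\rm T}W-q(\beta_0)\}$, the increment of the loss is
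$$
\mathcal L(\beta)-\mathcal L(\beta_0)=P_nf_\beta-d\,P_nY,\qquad f_\beta=A(e^t-1)-Yt. \tag{4.3}
$$
Its expectation is the excess risk of error-free Poisson regression,
$$
R(\beta)=E\{\mu(e^{v^{\rm T}X}-1-v^{\rm T}X)\}=\int_0^1(1-s)\,v^{\rm T}Q(\beta_0+sv)v\,ds.
$$
The second equality uses $e^x-1-x=x^2\int_0^1(1-s)e^{sx}ds$ and Tonelli's theorem. Because $2(1-s)$ is a probability density on $[0,1]$, some point $\beta^*$ between $\beta_0$ and $\beta$ satisfies
$$
R(\beta)\ge\alpha_{\min}(\beta^*)\|v\|_2^2/2. \tag{4.4}
$$

It remains to show that (4.3) cannot fall far below $R(\beta)$. We measure how extreme an observation is by the single variable
$$
V=A+Y^2/A,
$$
which does not depend on $\beta$ and satisfies $V\ge\max(A,Y)$.

**Lemma 1.** *Assume (H1) and (H2), and let $a=b_0/4$. For all $\beta\in\mathcal B$ and $j\le p+1$,*

1. $f_\beta\ge-V$;
2. $E(V^2)\le C$ *and* $E\{V^{3/2}\cosh(aZ_j)\}\le C$;
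3. $E(Ae^tt^2)\le C\|v\|_2^2$.

Parts 1 and 2 let us discard the observations with $V>\varepsilon^{-2}$. Part 3 lets us cap $e^t$ at a constant. The resulting function is Lipschitz in $t$, so the following standard inequality applies to it. Here and below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the data.

**Lemma 2.** *Let $c,t_1,\dots,t_n$ be bounded real functions on $\mathcal B$, and let $\psi_i:\mathbb R\to\mathbb R$ be $L_i$-Lipschitz. Then*
$$
E\sup_\beta\Big[c(\beta)+\sum_i\sigma_i\psi_i\{t_i(\beta)\}\Big]\le E\sup_\beta\Big\{c(\beta)+\sum_i\sigma_iL_it_i(\beta)\Big\}.
$$

These two lemmas give a lower bound that replaces both the score bound and the restricted eigenvalue condition.

**Lemma 3.** *Assume (H1) and (H2). There is a random variable $\xi\ge1$, with $E\xi\le C$, such that, simultaneously for all $\beta\in\mathcal B$,*
$$
\mathcal L(\beta)-\mathcal L(\beta_0)\ge R(\beta)-\frac{D_1}{4}\|v\|_2^2-\xi\,(\varepsilon\|v\|_1+\varepsilon^2).
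$$

The curvature (4.4) absorbs the quadratic error, and the penalty absorbs the $l_1$ error.

**Theorem 1.** *Assume (H1) and (H2), and let $\lambda>0$. With probability at least $1-C\varepsilon/\lambda$, every global minimizer in (3.1) satisfies*
$$
\|\widehat\beta-\beta_0\|_2\le\frac{9\sqrt k\lambda}{\alpha_{\min}(\beta^*)}\quad\text{and}\quad
\|\widehat\beta-\beta_0\|_1\le\frac{10k\lambda}{\alpha_{\min}(\beta^*)}
$$
*for some $\beta^*$ on the segment from $\beta_0$ to $\widehat\beta$.*

**Corollary 1** (Theorem 1 of Jiang and Ma (2022))**.** *Assume (H1)–(H3), and let $\lambda\ge c_0\{\log(p)/n\}^{1/4}$ for any fixed $c_0>0$. Then (3.2) holds with probability tending to one.*

The choice $c_0=8$ covers every penalty allowed in the original theorem. Theorem 1 also permits any $\lambda$ with $\lambda/\varepsilon\to\infty$. When $p\ge n$, a suitable penalty therefore gives $l_2$ consistency for $k=o[\{n/\log(p)\}^{2/3}]$ and $l_1$ consistency for $k=o[\{n/\log(p)\}^{1/3}]$. The corresponding exponents in Jiang and Ma (2022) are $1/2$ and $1/4$.

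**Remark 1.** Suppose that $X\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that $\|\Omega\|_2$ is bounded. Then $Q(\beta)=e^{\beta^{\rm T}\Sigma\beta/2}(\Sigma+\Sigma\beta\beta^{\rm T}\Sigma)$, and (H1) and (H2) hold. Thus, the theorem covers Gaussian designs, although their fitted means are lognormal.

## 5. Conclusion

The statistical error bounds for the corrected Poisson Lasso follow from the curvature of the expected loss and one lower bound on the sample loss. No control of the sample score or Hessian is needed, and the $l_1$ constraint can be dropped when (H1) holds on the $l_2$ ball. Like the original theorem, our result concerns global minimizers. We do not address the convergence of composite gradient descent, which Jiang and Ma (2022) treat separately.

## Appendix

### A.1. Proof of Lemma 1

*Part 1.* If $Y=0$, then $f_\beta\ge-A=-V$. Otherwise, $A(e^t-1)-Yt$ is smallest at $e^t=Y/A$. Since $\log x\le x$,
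$$
f_\beta\ge Y-A-Y\log(Y/A)\ge-V.
$$

*Part 2.* The ratio $A/\mu=\exp\{\beta_0^{\rm T}U-q(\beta_0)\}$ is independent of $(X,Y)$, and $E\{(A/\mu)^{\pm2}\}\le e^{6q(\beta_0)}\le C$. Also, $E(Y^4\mid X)=\mu^4+6\mu^3+7\mu^2+\mu$. Hence
$$
E(V^2)\le2E(A^2)+2E(Y^4/A^2)\le C\,E(\mu^2+\mu+1+\mu^{-1})\le C,
$$
by $E(\mu^2)\le E(Y^2)$ and (4.1) at $\pm\beta_0$.

For $j\le p$, convexity of $x^4$ and (4.1) at $\pm b_0e_j$ give
$$
E\cosh^4(aZ_j)\le E\cosh(b_0W_j)=e^{b_0^2\Omega_{jj}/2}E\cosh(b_0X_j)\le C,
$$
where the subscript $j$ denotes a coordinate. For $Z_{p+1}=1$, the bound is trivial. Hölder's inequality with exponents $4/3$ and $4$ now bounds $E\{V^{3/2}\cosh(aZ_j)\}$.

*Part 3.* We have $Ae^t=e^{\beta^{\rm T}X}e^{\beta^{\rm T}U-q(\beta)}$. Weighting the law of $U$ by the second factor turns it into the law of $U+\Omega\beta$. Because $v^{\rm T}\Omega\beta-d=q(v)$,
$$
\begin{aligned}
E(Ae^tt^2)&=E\big[e^{\beta^{\rm T}X}\{v^{\rm T}X+v^{\rm T}U+q(v)\}^2\big]\\
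&\le2v^{\rm T}Q(\beta)v+\{2q(v)^2+2q(v)\}E(e^{\beta^{\rm T}X}).
\end{aligned}
$$
The claim follows from (H1), (4.1), $q(v)\le D_3\|v\|_2^2/2$, and $\|v\|_2\le2b_0$. ∎

### A.2. Proof of Lemma 2

For $n=1$, twice the left side equals
$$
\sup_{\beta,\beta'}\big[c(\beta)+c(\beta')+\psi_1\{t_1(\beta)\}-\psi_1\{t_1(\beta')\}\big]
\le\sup_{\beta,\beta'}\big\{c(\beta)+c(\beta')+L_1|t_1(\beta)-t_1(\beta')|\big\}.
$$
By symmetry in $\beta$ and $\beta'$, the absolute value can be removed, which gives twice the right side. For general $n$, replace the summands one at a time, conditioning on the other signs and absorbing the other summands into $c$. ∎

### A.3. Proof of Lemma 3

*Step 1: a Lipschitz minorant.* For a constant $m>0$, define
$$
g_\beta=A\{e^{\min(t,m)}-1\}-Yt,\qquad h_\beta=g_\beta\,I(V\le\varepsilon^{-2}).
$$
Then $0\le f_\beta-g_\beta\le Ae^tt^2/m^2$. By part 3 of Lemma 1, we can fix $m$, depending only on $b_0,D_1,D_2,D_3$, so that $E(f_\beta-g_\beta)\le D_1\|v\|_2^2/4$ on $\mathcal B$.

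As a function of $t$, $g_\beta$ is $e^mV$-Lipschitz and vanishes at zero. Since $I(V>\varepsilon^{-2})\le\varepsilon V^{1/2}$,
$$
|g_\beta-h_\beta|\le e^m\varepsilon V^{3/2}\sum_j|\theta_j||Z_j|.
$$
Part 2 of Lemma 1 and $|z|\le\cosh(az)/a$ therefore give
$$
Eh_\beta\ge Ef_\beta-D_1\|v\|_2^2/4-C\varepsilon\|\theta\|_1. \tag{A.1}
$$
If $V\le\varepsilon^{-2}$, then $f_\beta\ge h_\beta$. Otherwise, $h_\beta=0$ and $f_\beta\ge-V\ge-\varepsilon^2V^2$. In both cases,
$$
f_\beta\ge h_\beta-\varepsilon^2V^2. \tag{A.2}
$$

*Step 2: contraction.* For a constant $\kappa>0$ chosen below, let
$$
S=\sup_{\beta\in\mathcal B}\big(Eh_\beta-P_nh_\beta-2e^m\kappa\varepsilon\|\theta\|_1\big),\qquad
N=n^{-1}\sum_i\sigma_iV_iI(V_i\le\varepsilon^{-2})Z_i.
$$
The supremum is measurable by continuity, and $S\ge0$ because $\beta_0\in\mathcal B$. We show that $ES\le C\varepsilon^2$.

By Jensen's inequality, $ES$ does not decrease when $Eh_\beta$ is replaced by the average over an independent copy of the sample. Exchanging observations with their copies introduces the signs $\sigma_i$. Splitting the supremum between the two samples, with half of the negative term in each, gives the first inequality below. The second is Lemma 2, applied conditionally on the data, and the third follows from (4.2):
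$$
\begin{aligned}
ES&\le2E\sup_\beta\Big(n^{-1}\sum_i\sigma_ih_{\beta,i}-e^m\kappa\varepsilon\|\theta\|_1\Big)\\
&\le2e^mE\sup_\beta\big(\theta^{\rm T}N-\kappa\varepsilon\|\theta\|_1\big)
\le C\sqrt p\,E(\|N\|_\infty-\kappa\varepsilon)_+.
\end{aligned} \tag{A.3}
$$

Put $w=\varepsilon^2VI(V\le\varepsilon^{-2})\in[0,1]$ and $r=an\varepsilon^2\ge a$. The power series of $\cosh$ shows that $\cosh(wz)\le1+w^{3/2}\cosh z$. Also, $w^{3/2}\le\varepsilon^3V^{3/2}$ and $n\varepsilon^3=\log(np)$. With $C_0$ the constant in part 2 of Lemma 1, each coordinate of $N$ thus satisfies
$$
Ee^{\pm rN_j}=\{E\cosh(awZ_j)\}^n\le(1+C_0\varepsilon^3)^n\le(np)^{C_0}.
$$
Take $\kappa=(C_0+2)/a$, so that $e^{-r\kappa\varepsilon}=(np)^{-C_0-2}$. Using $z_+\le e^{rz}/r$ and summing over coordinates and signs, we obtain
$$
E(\|N\|_\infty-\kappa\varepsilon)_+\le\frac{2(p+1)}{r(np)^2}.
$$
By (A.3), $ES\le Cn^{-2}\le C\varepsilon^2$.

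*Step 3: collecting terms.* Combining (4.3), (A.2), the definition of $S$, and (A.1), we have, for all $\beta\in\mathcal B$,
$$
\mathcal L(\beta)-\mathcal L(\beta_0)\ge R(\beta)-\frac{D_1}4\|v\|_2^2-C\varepsilon\|\theta\|_1-|d|\,|P_nY-EY|-S-\varepsilon^2P_nV^2.
$$
By (4.2), the lemma holds with
$$
\xi=C\big(1+|P_nY-EY|/\varepsilon+S/\varepsilon^2+P_nV^2\big)
$$
for a large enough $C\ge1$. Its mean is bounded by Step 2, part 2 of Lemma 1, and $E|P_nY-EY|\le(D_3/n)^{1/2}\le C\varepsilon$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

By Markov's inequality, $\xi\varepsilon\le\lambda\min(1/2,D_2^{-1/2})$ with probability at least $1-C\varepsilon/\lambda$. We work on this event. Let $v=\widehat\beta-\beta_0$, take $\beta^*$ from (4.4), and put $\alpha=\alpha_{\min}(\beta^*)\in[D_1,D_2]$. Since $\xi\ge1$ and $k\ge1$, we have $\xi\varepsilon^2\le(\xi\varepsilon)^2\le k\lambda^2/\alpha$. Lemma 3 and (4.4) give
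$$
\mathcal L(\widehat\beta)-\mathcal L(\beta_0)\ge\frac\alpha4\|v\|_2^2-\frac\lambda2\|v\|_1-\frac{k\lambda^2}\alpha.
$$
Let $J$ be the support of $\beta_0$. Because $\widehat\beta$ is a minimizer and $\beta_0\in\mathcal B$,
$$
\mathcal L(\widehat\beta)-\mathcal L(\beta_0)\le\lambda(\|\beta_0\|_1-\|\widehat\beta\|_1)\le\lambda(2\|v_J\|_1-\|v\|_1)\le\lambda(2\sqrt k\|v\|_2-\|v\|_1).
$$
Set $x=\alpha\|v\|_2/(\sqrt k\lambda)$ and $y=\alpha\|v\|_1/(k\lambda)$. The two displays yield $x^2/4+y/2\le2x+1$, that is,
$$
(x-4)^2+2y\le20.
$$
Hence $x\le4+\sqrt{20}<9$ and $y\le10$, which proves Theorem 1.

Under (H3),
$$
\varepsilon\le\{\log(n)/n\}^{1/3}+\{\log(p)/n\}^{1/3}=o[\{\log(p)/n\}^{1/4}],
$$
so $\varepsilon/\lambda\to0$ in Corollary 1. The corollary follows because $9<2^{13}/191$ and $10<2^{16}/191$. ∎
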